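# Learning of convolutional network image classifiers under arbitrary bi-Lipschitz deformations and background clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recognition of an unknown object in $d\times d$ images. The object may have details on the scale of a bounded number of pixels, it is distorted by an arbitrary bi-Lipschitz map of the plane, and its background is arbitrary. For this class of deformations, the networks previously analyzed in the image deformation model have $\exp(cd^2)$ channels. We construct a convolutional max-pooling network of size $d^{4+o(1)}$ whose filters are learned by one pass of stochastic gradient descent. Under a separation condition its misclassification probability is at most $c/n$, where $n$ is the sample size and $c$ does not depend on $d$. The main tool is an approximation scheme for two-dimensional elastic image matching.

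*AMS classification:* Primary 62G05; secondary 68T07, 68W25.

*Key words and phrases:* Bi-Lipschitz maps, convolutional neural networks, elastic matching, image classification, rate of convergence, stochastic gradient descent.

## 1. Introduction

### 1.1. Image deformation

A continuous image is a function $g:\mathbb R^2\to[0,1]$ which vanishes outside the unit square. With $R_v=v+[-1,0]^2$, we observe its pixel values

$$X(v)=d^2\int_{R_v/d}g(y)\,dy\qquad(v\in\{1,\dots,d\}^2).\tag{1}$$

Each image has a label $Y\in\{-1,1\}$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ we want to construct a classifier $\hat C_n$ for which $\mathbf P\{\hat C_n(X)\ne Y\}$ is small.

In the model of Chen, Langer and Schmidt-Hieber (2024) one has $g=\eta\cdot f\circ A$. Here $f$ is one of two unknown templates, $\eta$ is a brightness factor, and $A$ is a random element of a class $\mathcal A$ of deformations.

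We impose no parametric form and no smoothness on $A$. A map $A$ from a subset of $\mathbb R^2$ to $\mathbb R^2$ is *$K$-bi-Lipschitz* if

$$K^{-1}|y-y'|\le|A(y)-A(y')|\le K|y-y'|$$

on its domain. If the domain is $\mathbb R^2$, then $A$ is a homeomorphism of the plane, and we call it a *$K$-deformation*. We allow all $K$-deformations, where $K$ is any fixed number. Besides rotations, scalings and shears, they include local stretching and twisting at all scales simultaneously. Moreover, the deformed template only has to describe a part of the image. The rest may show anything.

### 1.2. Results in Chen, Langer and Schmidt-Hieber (2024) and Kohler and Sänger (2026)

Both articles replace $\mathcal A$ by a finite set $\mathcal A_d$ which approximates it within $1/d$ up to translations. Their convolutional neural networks (CNNs) have $2m$ channels, where $m=|\mathcal A_d|$. The first article analyzes empirical risk minimization and obtains the order $(\log n)/n$ for fixed $d$ and $m$. The second analyzes projected stochastic gradient descent and proves

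$$\mathbf P\{\hat C_n(X)\neq Y\}\le c\cdot\frac{(\log n)^{3/2}\,d^2\,(\log d)\,m\,(\log m)^2}{\sqrt n}.$$

This estimate combines more than $\exp(cd^2m^2)$ randomly initialized networks. The proof uses that some of them have suitable filters before training starts, and the authors ask whether the representation is guessed rather than learned.

For the class of all $K$-deformations with $K>1$ we have $m\ge\exp(cd^2)$, because the identity can be perturbed independently in a number of disjoint discs proportional to $d^2$. The bound above then requires exponentially many observations and a network of doubly exponential size. The question is therefore whether a CNN of polynomial size, trained by gradient descent, can handle general deformations at all.

### 1.3. Main results

We show that it can, provided that the classes have a fixed separation. Our network has

$$d^4\cdot\exp\big(c\sqrt{\log d}\,(\log\log d)^3\big)=d^{4+o(1)}\tag{2}$$

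connections. For comparison, a single channel of the earlier networks has a number of connections of order $d^4$. The filters start from arbitrary small values and are trained by $n$ steps of stochastic gradient descent on the logistic loss, without projection or averaging. Theorem 1 states that

$$\mathbf P\{\hat C_n(X)\ne Y\}\le\frac cn,$$

where $c$ depends only on $K$ and on the separation. Neither the resolution nor a covering number appears, and the order $1/n$ is optimal. The theorem also shows that one of the filters becomes a picture of the object.

The central step is Theorem 2. It shows that the maximum of a matching score over all bi-Lipschitz maps can be approximated by $O(\log d)$ layers of local max-pooling. Three facts are combined.

1. Bi-Lipschitz continuity can be checked locally, on the boundaries of dyadic squares. The upper inequality propagates along segments in the domain. The lower inequality propagates along segments in the range, by means of winding numbers.
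2. Mismatches between a square and its four quarters can be tolerated. They spoil only a set whose area is controlled by the sum of the mismatches, weighted by side length.
3. A Lipschitz map cannot be far from affine at many scales. For a suitable shift of the dyadic grid, about $\sqrt{\log d}$ numbers per square therefore describe it accurately enough.

### 1.4. Discussion of related results

Dynamic programming over trees of parts goes back to Fischler and Elschlager (1973). Girshick et al. (2015) wrote such models as CNNs with penalized max-pooling, and Revaud et al. (2016) used a hierarchy of quarters to match images. Our layers are of this type, but each part has a shape as well as a position. The direct dynamic program for planar warping takes exponential time (Levin and Pieraccini (1992)), and Keysers and Unger (2003) proved that a discrete version of the exact problem is NP-complete. Approximation guarantees for affine maps are given by Korman et al. (2017). We know of no earlier approximation scheme for general bi-Lipschitz maps.

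Several ideas in our proofs are borrowed. Randomly shifted quadtrees with a coarse description of the boundaries are due to Arora (1998), and a precision that adapts to the instance is used by Kisfaludi-Bak, Nederlof and Węgrzycki (2021). The third fact above is an elementary form of the square function estimates of Dorronsoro (1985) and Jones (1990). We combine it with $k$-term approximation, cf. DeVore (1998). Discarding the set where a maximal function is large is the usual method of Lipschitz approximation, cf. Evans and Gariepy (1992). The way gradient descent disposes of the background resembles the algorithm of Valiant (1984) for conjunctions.

Mallat (2012), Bietti and Mairal (2019) and King et al. (2026) bound the change of convolutional features under small deformations. Such bounds do not say that different objects remain distinguishable. Maximization over a group of isometries is studied by Cahill et al. (2025), and Dirksen, Finke and Geuchen (2026) construct interpolating CNNs which are invariant under a finite group. Rates in hierarchical max-pooling models are derived by Kohler, Krzyżak and Walter (2022) and, for over-parametrized networks trained by gradient descent, by Kohler, Krzyżak and Sänger (2025). Brutzkus and Globerson (2021) and Karp et al. (2021) prove that filters are learned when an undeformed pattern occurs in one of several disjoint patches.

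### 1.5. Notation

We write $|\cdot|$ for the Euclidean norm in $\mathbb R^2$, for area and for cardinality. The Euclidean norm of a weight vector is $\|\cdot\|$, the supremum of $|F|$ on $S$ is $\|F\|_S$, and $z_+=\max\{z,0\}$. Pixel images are extended by zero to $\mathbb Z^2$.

Squares are closed and parallel to the axes. The *quarters* of a square are its four dyadic subsquares. Bisecting a segment $i$ times gives its *dyadic intervals of generation $i$*. The hat function $\Lambda_I$ equals one at the midpoint of $I$, is linear on both halves of $I$ and vanishes at the endpoints and outside $I$.

For a square $Q$, a continuous map $T:\partial Q\to\mathbb R^2$ and $z\notin T(\partial Q)$, let $\operatorname{wind}(T,Q,z)$ be the winding number of $T(\partial Q)$ around $z$. It is locally constant in $z$, invariant under homotopies which avoid $z$, and additive over the quarters of $Q$. If $T$ is a homeomorphism of the plane, it is nonzero exactly for $z\in T(\operatorname{int}Q)$.

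### 1.6. Outline

Section 2 defines the estimate and Section 3 states the results. They are proved in Section 4, which begins with a general result on stochastic gradient descent. That result is proved in the appendix.

## 2. Definition of the estimate

Fix $H\ge1$ and a power of two $h$ with $16\le h\le d$. Let $J$ be the smallest integer with $2^{J-1}\ge d$, so that $2^J<4d$, and set

$$M=\lceil\log_2(hHJ)\rceil,\qquad k=\big\lceil hHM\sqrt{J+M}\,\big\rceil.\tag{3}$$

**Shapes.** Let $\Gamma(Q)$ be the union of the boundaries of the quarters of $Q$. It consists of nine nodes and twelve edges. Put $\Gamma=\Gamma([0,1]^2)$.

A *shape* is a continuous map $D:\Gamma\to\mathbb R^2$ which on each edge is the linear interpolant of its two node values plus a sum $\sum_I\xi_I\Lambda_I$. The sum runs over at most $k$ dyadic intervals of the edge from each of the generations $0,\dots,M-1$. All node values and coefficients lie in

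$$\{\xi\in(2^{-M}/M)\,\mathbb Z^2:|\xi|\le3H\}.\tag{4}$$

The finite set of shapes is denoted by $\mathcal D$.

For a shape $D$, the *$e$-core* of a quarter $Q'$ is the set of all $z$ with $\operatorname{dist}(z,D(\partial Q'))>e$ and $\operatorname{wind}(D,Q',z)\ne0$. The *defect* $e(D)$ is the smallest positive multiple $e$ of $2^{-M}$ with the following properties.

* **(S1)** For all $y,y'\in\Gamma$ we have $H^{-1}|y-y'|-e\le|D(y)-D(y')|\le H|y-y'|+e$.
* **(S2)** If $z$ lies in the $e$-core of a quarter, then $z\notin D(\Gamma)$, and $\operatorname{wind}(D,Q'',z)=0$ for the other three quarters $Q''$.

Both properties hold for large $e$. They are conditions of elementary geometry on four polygons.

For the smallest squares we use instead a finite set $\mathcal D_0$ of $H$-deformations fixing the origin, such that every $H$-deformation fixing the origin is within $1/h$ of one of them on $[0,1]^2$. Such a set exists by the Arzelà–Ascoli theorem, and it does not depend on $d$.

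**Configurations.** Write squares as $Q=v_Q+[0,\ell_Q]^2$. A *root* is a square with $\ell_Q=2^J$ and $v_Q\in\{1-2^{J-1},\dots,0\}^2$. Every root contains $[0,d]^2$. Repeated quartering of a root down to side length $h$ gives a tree, whose smallest squares are the *leaves*.

A *pose* of a square $Q$ in such a tree is a pair $(D,u)$ with $u\in\max\{1,\ell_Q2^{-M}\}\cdot\mathbb Z^2$, where $D\in\mathcal D_0$ for leaves and $D\in\mathcal D$ otherwise. It defines the map

$$T_Q(y)=u+\ell_Q\cdot D\big((y-v_Q)/\ell_Q\big).$$

For a root we require $|u|\le7Hd$. For a quarter $Q'$ of $Q$ with pose $(D',u')$ we require $|u'-u|\le2H\ell_Q$, and we define its *mismatch* by

$$\rho(Q')=\|T_{Q'}-T_Q\|_{\partial Q'}+4\,\ell_Q\,e(D).\tag{5}$$

A *configuration* is a root together with poses of all squares in its tree, subject to these requirements. We set

$$\operatorname{cost}=\sum_{Q\text{ not the root}}\ell_Q\,\rho(Q).$$

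The *pixel map* of the configuration is $p(v)=u+v-v_Q$, where $Q$ is the leaf containing $R_v$ and $(D,u)$ is its pose.

**The network.** The remaining parameters $K,q,\varepsilon,\mu,\zeta,\gamma,\beta_n,\lambda_n$ are specified in Theorem 1. Divide $[0,1]^2$ into $q^2$ equal cells. Each union $U$ of cells determines the set $V=\{v:R_v/d\subseteq U\}$ of pixels. The nonempty sets of this form are called *windows*. Their number is $N\le2^{q^2}$.

Each window $V$ has a trainable filter $w=w_V\in(\mathbb R^2)^V$, extended by zero, and a trainable bias $b_V$. Gray values enter through the two channels

$$\psi(t)=\big(\cos(t/K),\sin(t/K)\big).$$

Let $\alpha$ run through the multiples of $\varepsilon$ in $[0,K]$. For each $V$ and $\alpha$, the first layer convolves the image $x$ with the $h\times h$ patches of $w$. For a leaf $Q$ it computes

$$o_{Q,D}(u)=|V|^{-1/2}\sum_{r\in\{1,\dots,h\}^2}\big\langle w(v_Q+r),\psi(\alpha\, x(u+r))\big\rangle.\tag{6}$$

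Each further layer consists of a local max-pooling over positions and channels, followed by a sum of four channels:

$$o_{Q,D}(u)=\sum_{Q'\text{ quarter of }Q}\ \max_{(D',u'):\,|u'-u|\le2H\ell_Q}\Big\{o_{Q',D'}(u')-\frac{\mu}{d^2}\,\ell_{Q'}\,\rho(Q')\Big\}.\tag{7}$$

The subtracted terms are fixed, and they depend on the positions only through $u'-u$. The global pooling over $\alpha$, roots and their poses also receives the undeformed response:

$$S_V(w,x)=\max\Big\{|V|^{-1/2}\sum_{v\in V}\langle w(v),\psi(x(v))\rangle,\ \max_{\alpha,Q,D,u}o_{Q,D}(u)-\zeta\Big\}.\tag{8}$$

With $\theta=(w_V,b_V)_V$, the output is

$$F_\theta(x)=\beta_n\Big(\frac\gamma4-\sum_V\big(b_V-S_V(w_V,x)\big)_+\Big).\tag{9}$$

**Training.** We start with $b_V^{(0)}=2$ and any filters with $\|w_V^{(0)}\|\le\zeta/5$, chosen independently of the data. With $\varphi(z)=\log(1+e^{-z})$ we set

$$\theta^{(t)}=\theta^{(t-1)}-\lambda_n\nabla_\theta\,\varphi\big(Y_t\cdot F_{\theta^{(t-1)}}(X_t)\big)\qquad(t=1,\dots,n).\tag{10}$$

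A maximum is differentiated along any one of its maximizers, and the derivative of $z_+$ at zero is taken to be one. Finally, $\hat C_n(x)=1$ if $F_{\theta^{(n)}}(x)>0$, and $\hat C_n(x)=-1$ otherwise.

## 3. Main results

Let $(g,Y)$ be random and let $X$ be given by (1). The following assumptions are to hold almost surely. Nothing else is assumed about the distribution.

**Assumption 1.** *The image $g:\mathbb R^2\to[0,1]$ vanishes outside $[0,1]^2$ and is Lipschitz continuous with constant $C_L\ge1$.*

The constant $C_L$ will be allowed to grow linearly in $d$, so the images cannot be replaced by images of bounded resolution.

The unknown object consists of a measurable set $\Omega\subset\mathbb R^2$ and a measurable template $f:\Omega\to[0,1]$. Images with label $1$ contain it, up to a small error.

**Assumption 2.** *We have $|\Omega|\ge\Delta^2$ and $|\{y\in\Omega:\operatorname{dist}(y,\Omega^c)\le t\}|\le4Kt$ for all $t>0$. If $Y=1$, there are $\eta\in[1/K,1]$ and a $K$-deformation $A$ such that*

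$$A^{-1}(\Omega)\subseteq[0,1]^2\qquad\text{and}\qquad\|g-\eta\cdot f\circ A\|_{L^2(A^{-1}(\Omega))}\le\varepsilon.$$

Images with label $-1$ should not contain the object. To express this, let

$$\mathcal E_{K'}(f,g)=\inf_{E,B}\Big\{\int_E\big(g(B(y))-f(y)\big)^2dy+|\Omega\setminus E|\Big\},$$

where the infimum is over measurable $E\subseteq\Omega$ and $K'$-bi-Lipschitz maps $B:E\to\mathbb R^2$.

**Assumption 3.** *If $Y=-1$, then $\mathcal E_{K'}(f,\alpha g)\ge\Delta^2$ for all $\alpha\in[0,K^2]$.*

**Theorem 1.** *Let $K\ge1$, $K'>K^3$ and $\Delta\in(0,1]$. Set*

$$H=K^2,\quad\gamma=\frac{\Delta^2}{27K^6},\quad\tau=\frac\gamma{10},\quad\zeta=10^{-6}\tau^7,\quad\varepsilon=\frac{\zeta\Delta}{8K^3},$$

$$\kappa=\frac1{K^2}-\frac K{K'},\quad\mu=\frac{32K^2}{\kappa\Delta^2},\quad q=\Big\lceil\frac{24K^2}{\Delta^2}\Big\rceil,$$

*and let $h$ be the smallest power of two with $h\ge10^4\mu/\zeta$. These numbers depend only on $K$, $K'$ and $\Delta$. Suppose that Assumptions 1–3 hold with*

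$$C_L\le\frac{\varepsilon}{5Hh}\cdot d,\tag{11}$$

*and define $\hat C_n$ as in Section 2 with*

$$\beta_n=\frac8\gamma\log\frac{32nN}{\gamma\zeta},\qquad\lambda_n=\frac\tau{\beta_n}.\tag{12}$$

*Then the following holds for every $n$.*

**a)** *With $N\le2^{q^2}$,*

$$\mathbf P\{\hat C_n(X)\ne Y\}\le\frac{3240\,K^6N}{\Delta^2}\cdot\frac1n.$$

**b)** *The network has at most $N(2d^2+1)$ trainable weights. The number of its connections, and the number of operations in one gradient step, are bounded by (2) with $c=c(K,K',\Delta)$.*

**c)** *Unless $\hat C_n\equiv-1$, there is a window $V$ inside the object region $A^{-1}(\Omega)$ of the first training image $x$ with label $1$ such that*

$$\Big\|w_V^{(n)}-|V|^{-1/2}\big(\psi(x(v))\big)_{v\in V}\Big\|\le\gamma/2.$$

**Remark 1.** Consider the model of Section 1.1 with nonzero Lipschitz templates $f_0,f_1$ supported in $\Omega=[0,1]^2$, with $K$-deformations and with $\eta\in[1/K,1]$. After adding a black frame to the images and rescaling, Assumption 2 holds for $f=f_1$ and small $\Delta$. Assumption 3 holds for some $K'>K^3$ and $\Delta>0$ unless $f_1=\alpha f_0\circ B$ on $\Omega$ for a constant $\alpha$ and a $K^4$-bi-Lipschitz map $B$.

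Indeed, suppose it fails for all $K'$ and $\Delta$. Extend the corresponding partial maps to $\Omega$ by Kirszbraun's theorem. Their ranges meet the support of $f_0$, so a subsequence converges uniformly. Their original domains become dense in $\Omega$, so the limit is such a map $B$.

**Remark 2.** The order $1/n$ cannot be improved. Let $r=1/(10K')$, $\Delta\le r$ and $C_L\ge2/r$. Let $\Omega_1=[1/4,3/4]^2$ and let $\Omega_2$ be the concentric square of side $r$. Take images $g_1,g_2$ with $g_i=1$ on $\Omega_i$, where $g_2$ is supported in a square of side $2r$. Let $g_2$ occur with probability $1/(2n)$ and $g_1$ otherwise, and let $f\equiv1$.

For $\Omega=\Omega_2$ both images may have label $1$. For $\Omega=\Omega_1$ the image $g_2$ may have label $-1$, since $\mathcal E_{K'}(f,\alpha g_2)\ge1/4-1/25$. With probability at least $1/2$ the sample does not contain $g_2$. So every classifier has error at least $1/(8n)$ in one of the two cases.

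**Remark 3.** Theorem 1 does not contain the results of Section 1.2. They allow a separation of order $d^{-1/2}$, and they need it only for deformations of the original class. We keep $\Delta$ fixed and require $K'>K^3$. Our constants are very large, and the pooling layers are designed rather than learned. The factor $N$ is due to the background: if $g=\eta f\circ A$ on the whole plane whenever $Y=1$, the same proof works with the single window consisting of all pixels, so that $N=1$.

The geometric content of Theorem 1 is the next result. We say that a pixel map $p$ *follows* $B$ on $E\subseteq[0,d]^2$ if

$$|p(v)-B(y)|\le4Hh\qquad\text{for all }v\in\{1,\dots,d\}^2\text{ and }y\in R_v\cap E.$$

**Theorem 2.** *Let $H\ge1$ and let $h$ be a power of two with $16\le h\le d$.*

**a)** *Let $A$ be an $H$-deformation which maps some point of $[0,d]^2$ into $[0,d]^2$. Then there is a configuration with $\operatorname{cost}\le10^4d^2/h$ whose pixel map follows $A$ on $[0,d]^2$.*

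**b)** *For every configuration and every $\kappa\in(0,1/H)$ there are a measurable set $E\subseteq[0,d]^2$ with $|[0,d]^2\setminus E|\le8\operatorname{cost}/\kappa$ and a map $B:E\to\mathbb R^2$ such that the pixel map follows $B$ on $E$ and*

$$(H^{-1}-\kappa)|y-y'|\le|B(y)-B(y')|\le(H+\kappa)|y-y'|\qquad(y,y'\in E).$$

*In particular, $B$ is $(H^{-1}-\kappa)^{-1}$-bi-Lipschitz.*

**c)** *The total number of terms in (6) and (7), over all squares and poses, is bounded by (2) with $c=c(H,h)$.*

This gives an approximation scheme for elastic matching, in which $\Omega=[0,1]^2$.

**Corollary 1.** *Let $1\le H<H'$ and $\delta\in(0,1)$. There is a constant $c=c(H,H',\delta)$ with the following property. If $g$ and $g'$ satisfy Assumption 1 with $C_L\le d/c$, then from their pixel values one can compute, in a number of operations bounded by (2), a number $\hat{\mathcal E}$ with*

$$\mathcal E_{H'}(g,g')-\delta\le\hat{\mathcal E}\le\inf_{A\text{ an }H\text{-deformation}}\int_{[0,1]^2}(g'\circ A-g)^2+\delta.$$

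## 4. Proofs

### 4.1. A general result

We first consider networks of the form (9) in which $V$ runs through any $N$ indices and

$$S_V(w,x)=\max_{\pi\in\Pi}\big\{\langle w,\Phi_{V,\pi}(x)\rangle-\operatorname{pen}(\pi)\big\}.\tag{13}$$

Here $\Pi$ is finite and each $\Phi_{V,\pi}(x)$ is a unit vector with nonnegative entries. One element $\pi_0$ has $\operatorname{pen}(\pi_0)=0$, and $\operatorname{pen}(\pi)\ge\zeta$ for all others.

**Theorem 3.** *Let $\gamma\in(0,1]$, $\tau=\gamma/10$ and $\zeta=10^{-6}\tau^7$. Train the network as in Section 2, with the parameters (12). Let $\mathcal X_+$ and $\mathcal X_-$ be sets such that almost surely $X\in\mathcal X_+$ if $Y=1$ and $X\in\mathcal X_-$ if $Y=-1$. Assume that for every $x\in\mathcal X_+$ there is an index $V$ for which $\Phi^*=\Phi_{V,\pi_0}(x)$ has the following properties.*

* **(P1)** *For every $x'\in\mathcal X_+$ there is $\pi$ with $\operatorname{pen}(\pi)\le2\zeta$ and $\|\Phi_{V,\pi}(x')-\Phi^*\|\le\zeta$.*
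* **(P2)** *For every $x'\in\mathcal X_-$ and every $\pi$ with $\operatorname{pen}(\pi)\le1$ we have $\langle\Phi_{V,\pi}(x'),\Phi^*\rangle\le1-\gamma$.*

*Then*

$$\mathbf P\{\hat C_n(X)\ne Y\}\le\frac{120N}{\gamma n}.$$

*Furthermore, unless $\hat C_n\equiv-1$, we have $\|w_V^{(n)}-\Phi^*\|\le\gamma/2$ for the $V$ and $\Phi^*$ which belong to the first training image with label $1$.*

The proof is given in Appendix A.

### 4.2. Approximation of deformations by configurations

For a segment $I$ with endpoints $y,y'$ put

$$\xi_I(A)=A\Big(\frac{y+y'}2\Big)-\frac{A(y)+A(y')}2.$$

Let $\mathcal I(Q)$ be the set of dyadic intervals of generations $0,\dots,M-1$ of the twelve edges of $\Gamma(Q)$.

**Lemma 1.** *Let $A$ be an $H$-deformation with $A(0)=0$, and set*

$$t=3H2^{-M}+\frac1k\sum_{I\in\mathcal I([0,1]^2)}|\xi_I(A)|.$$

*Then there is a shape $D$ with $\|A-D\|_\Gamma\le t$ and $e(D)\le3t$.*

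**Proof.** On each edge, add to the linear interpolant of $A$ the terms $\xi_I(A)\Lambda_I$ of generations $0,\dots,M-1$. The result is the piecewise linear interpolant with $2^M$ pieces, which is within $H2^{-M}$ of $A$.

In each generation keep only the $k$ largest coefficients. The hat functions of one generation have disjoint open supports. So the error made in this generation is at most the largest discarded coefficient, and hence at most $1/k$ times the sum of the norms of its coefficients. Finally round the node values and the remaining coefficients to the set (4). This changes the function by at most $(M+1)2^{-M}/M\le2\cdot2^{-M}$. We obtain a shape $D$ with $\|A-D\|_\Gamma\le t$.

Let $e\ge2t$. Then (S1) is clear. Let $z$ lie in the $e$-core of a quarter $Q'$. The linear homotopy from $D$ to $A$ on $\partial Q'$ avoids $z$, so $z\in A(\operatorname{int}Q')$. This set is disjoint from $A(\Gamma)$, and therefore

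$$\operatorname{dist}(z,A(\Gamma))=\operatorname{dist}(z,A(\partial Q'))>e-t\ge t.$$

Thus the homotopy avoids $z$ on all of $\Gamma$. It follows that $z\notin D(\Gamma)$ and that $\operatorname{wind}(D,Q'',z)=\operatorname{wind}(A,Q'',z)=0$ for the other quarters. This is (S2). Hence $e(D)\le2t+2^{-M}\le3t$. $\square$

The next lemma gives the factor $\sqrt L$, where the trivial estimate gives $L$. This is the reason for the square root in (2).

**Lemma 2.** *If $A$ is $H$-Lipschitz on a segment of length $\ell$, then the dyadic intervals $I$ of any $L$ generations satisfy*

$$\sum_I|\xi_I(A)|\le\tfrac12H\ell\sqrt L.$$

**Proof.** Write $|I|$ for the length of $I$. The coefficient of the derivative of $A$ with respect to the normalized Haar function of $I$ is $2\xi_I(A)/\sqrt{|I|}$. Bessel's inequality yields $\sum_I4|\xi_I(A)|^2/|I|\le H^2\ell$. Since $\sum_I|I|=L\ell$, the Cauchy–Schwarz inequality gives the claim. $\square$

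**Proof of Theorem 2 a).** Choose the root uniformly at random. For each square $Q$ of its tree, let $u$ be a point of $\max\{1,\ell_Q2^{-M}\}\cdot\mathbb Z^2$ nearest to $A(v_Q)$. The mesh of this lattice is at most $\ell_Q/16$, and $|A(v_Q)|\le6Hd$ for the root. Hence $|u|\le7Hd$ for the root and $|u'-u|\le2H\ell_Q$ for quarters, as required.

Consider the $H$-deformation $y\mapsto(A(v_Q+\ell_Qy)-A(v_Q))/\ell_Q$. If $Q$ is a leaf, approximate it within $1/h$ by some $D\in\mathcal D_0$ and set $t_Q=2$. Otherwise choose $D$ by Lemma 1 and set

$$t_Q=2+4H\ell_Q2^{-M}+\frac1k\sum_{I\in\mathcal I(Q)}|\xi_I(A)|.\tag{14}$$

In both cases $\|T_Q-A\|_{\Gamma(Q)}\le t_Q$, and in the second case $\ell_Qe(D)\le3t_Q$. The pixel map follows $A$, because for $y\in R_v$ and the leaf $Q\supseteq R_v$,

$$|p(v)-A(y)|\le|v-v_Q|+|u-A(v_Q)|+|A(v_Q)-A(y)|\le\sqrt2h+1+\sqrt2Hh\le4Hh.$$

By (5), $\rho(Q')\le t_{Q'}+13t_Q$ for each quarter $Q'$ of $Q$. Therefore

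$$\operatorname{cost}\le27\sum_Q\ell_Qt_Q.\tag{15}$$

We have $\sum_Q\ell_Q\le2\cdot4^J/h$ and $\sum_Q\ell_Q^2\le J4^J$. By (3), the first two terms of (14), together with the leaves, contribute at most $8\cdot4^J/h$ to the sum in (15).

For the third term we first consider horizontal edges, and we condition on the first coordinate of the root. This fixes the dyadic intervals on every horizontal line. For an integer $s$ with $|s|\le2^J$, let $Z_j(s)$ be the sum of $|\xi_I(A)|$ over the dyadic intervals at height $s$ which lie in the horizontal range of the root and have one of the lengths $2^{j-1},\dots,2^{j-M}$. For $2\le j\le J$, at most $J+M$ lengths occur, and each occurs for at most $M$ values of $j$. By Lemma 2,

$$\sum_{j=2}^JZ_j(s)\le\tfrac12MH2^J\sqrt{J+M}.$$

The line at height $s$ contains edges of $\Gamma(Q)$ for squares $Q$ of side $2^j$ only if $s$ is congruent to the second coordinate of the root modulo $2^{j-1}$. This has probability $2^{1-j}$. Each such edge belongs to at most two squares of side $2^j$, and there are at most $3\cdot2^J$ heights. So the expected contribution of the horizontal edges to the sum in (15) is at most

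$$\frac1k\sum_s\sum_{j=2}^J2^j\cdot2\cdot2^{1-j}Z_j(s)\le\frac{6MH\sqrt{J+M}}{k}\cdot4^J\le\frac{6\cdot4^J}h.$$

The same bound holds for the vertical edges. Hence the expected cost is at most $27\cdot20\cdot4^J/h\le8640\,d^2/h$, and some root attains this bound. $\square$

### 4.3. From configurations to bi-Lipschitz maps

Fix a configuration and $\kappa\in(0,1/H)$. For a point $y$ in the interior of a leaf, let $Q_0\subset Q_1\subset\dots\subset Q_L$ be the squares of the tree which contain it, and put

$$\sigma_i(y)=\rho(Q_0)+\dots+\rho(Q_{i-1}),\qquad\sigma_0(y)=0.$$

We call $y$ *good* if

$$\sigma_{i+1}(y)\le\kappa\cdot\operatorname{dist}(y,\partial Q_i)\qquad(i=0,\dots,L-1).\tag{16}$$

**Lemma 3.** *The points of the root which are not good form a set of area at most $8\operatorname{cost}/\kappa$.*

**Proof.** The boundaries of the leaves have area zero. Suppose that (16) fails for $y=(y_1,y_2)$ and $i$, and that the distance is attained at the left side of $Q_i$, which has first coordinate $s$.

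Define a measure $\nu_{y_2}$ on $\mathbb R$ as follows. Every square $Q$ other than the root which meets the line at height $y_2$ puts the mass $\rho(Q)$ at the first coordinate of its left side. The left sides of $Q_0,\dots,Q_i$ have first coordinates in $[s,y_1]$. Hence

$$\nu_{y_2}([s,y_1])\ge\sigma_{i+1}(y)>\kappa\,(y_1-s).$$

By the weak type inequality for the uncentered Hardy–Littlewood maximal function on the line, such points $y_1$ form a set of length at most $2\nu_{y_2}(\mathbb R)/\kappa$. Moreover, $\int\nu_{y_2}(\mathbb R)\,dy_2=\operatorname{cost}$. Adding the contributions of the four sides gives the result. $\square$

For a square $Q$ with shape $D\in\mathcal D$ put $e_Q=\ell_Qe(D)$. After rescaling, $T_Q$ satisfies (S1) and (S2) on $\Gamma(Q)$ with $e=e_Q$. The *core* of a quarter $Q'$ of $Q$ now means its $e_Q$-core with respect to $T_Q$.

If $z$ is in the core of $Q'$ and $\tilde z$ is not, then there is $s\in\partial Q'$ with

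$$|z-\tilde z|\ge|z-T_Q(s)|+|T_Q(s)-\tilde z|-2e_Q.\tag{17}$$

Indeed, the segment from $z$ to $\tilde z$ contains a point within $e_Q$ of $T_Q(\partial Q')$. Otherwise the winding number would be constant along it, and $\tilde z$ would belong to the core.

**Lemma 4.** *Let $y$ be good and $z=T_{Q_0}(y)$. Then for $i=0,\dots,L-1$ the point $z$ lies in the core of $Q_i$. Moreover, with $Q=Q_{i+1}$, all $s\in\Gamma(Q)$ satisfy*

$$\frac{|s-y|}H-\sigma_{i+1}(y)+e_Q\le|T_Q(s)-z|\le H|s-y|+\sigma_{i+1}(y)-e_Q.\tag{18}$$

**Proof.** Write $\sigma_i=\sigma_i(y)$. We use the induction hypothesis that $\operatorname{wind}(T_{Q_i},Q_i,z)\ne0$ and

$$\frac{|s-y|}H-\sigma_i\le|T_{Q_i}(s)-z|\le H|s-y|+\sigma_i\qquad(s\in\partial Q_i).$$

It holds for $i=0$, because $T_{Q_0}$ is an $H$-deformation.

Assume it for some $i<L$. Put $Q=Q_{i+1}$ and

$$\omega=\sigma_i+\|T_{Q_i}-T_Q\|_{\partial Q_i}=\sigma_{i+1}-4e_Q.$$

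Every convex combination $T$ of $T_{Q_i}$ and $T_Q$ satisfies

$$\frac{|s-y|}H-\omega\le|T(s)-z|\le H|s-y|+\omega\qquad(s\in\partial Q_i).\tag{19}$$

By (16) and $\kappa<1/H$, the left-hand side exceeds $4e_Q$. Hence $\operatorname{wind}(T_Q,Q_i,z)\ne0$, and $z$ lies in the core of $Q_i$.

Now let $s\in\Gamma(Q)$. The segment from $y$ to $s$ contains a point $s'\in\partial Q_i$. By (S1) and (19),

$$|T_Q(s)-z|\le H|s-s'|+e_Q+H|s'-y|+\omega=H|s-y|+\omega+e_Q.$$

By (S2), the point $T_Q(s)$ is not in the core of $Q_i$. So (17) gives a point $s''\in\partial Q_i$ with

$$|T_Q(s)-z|\ge\Big(\frac{|s''-y|}H-\omega\Big)+\Big(\frac{|s-s''|}H-e_Q\Big)-2e_Q\ge\frac{|s-y|}H-\omega-3e_Q.$$

This proves (18). By (S2) and additivity, $\operatorname{wind}(T_Q,Q,z)=\operatorname{wind}(T_Q,Q_i,z)\ne0$. Thus the induction hypothesis holds for $i+1$. $\square$

**Proof of Theorem 2 b).** Let $E$ be the set of good points of $[0,d]^2$, and set $B(y)=T_{Q_0}(y)$, where $Q_0$ is the leaf of $y$. Lemma 3 gives the bound on the area. For $y\in R_v\cap E$ we have $|p(v)-B(y)|\le\sqrt2h+\sqrt2Hh$, so $p$ follows $B$.

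Let $y,y'\in E$, $z=B(y)$ and $z'=B(y')$. If $y$ and $y'$ lie in the same leaf, the claimed inequalities are clear. Otherwise they lie in different quarters $Q_i$ and $Q_i'$ of one square $Q$. By (16),

$$\sigma:=\sigma_{i+1}(y)+\sigma_{i+1}(y')\le\kappa\big(\operatorname{dist}(y,\partial Q_i)+\operatorname{dist}(y',\partial Q_i')\big)\le\kappa|y-y'|.$$

Choose $s\in\partial Q_i$ on the segment from $y$ to $y'$. Applying (18) to both points gives

$$|z-z'|\le|z-T_Q(s)|+|T_Q(s)-z'|\le H|y-y'|+\sigma.$$

The point $z$ is in the core of $Q_i$. The point $z'$ is in the core of $Q_i'$, and hence by (S2) not in the core of $Q_i$. By (17) and (18) there is $\tilde s\in\partial Q_i$ with

$$|z-z'|\ge\frac{|y-\tilde s|+|\tilde s-y'|}H-\sigma\ge\frac{|y-y'|}H-\sigma.$$

The last assertion of part b) follows from $H+\kappa\le(H^{-1}-\kappa)^{-1}$. $\square$

### 4.4. The size of the network

**Proof of Theorem 2 c).** Since $H\le2^M$, the set (4) has $2^{O(M)}$ elements. A shape is determined by nine node values and at most $12kM$ pairs of an interval and a coefficient. Hence $\log|\mathcal D|=O(kM^2)$. For fixed $H$ and $h$, (3) gives $M=O(\log\log d)$ and $k=O(M\sqrt{\log d})$, so

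$$\log|\mathcal D|=O\big(\sqrt{\log d}\,(\log\log d)^3\big).$$

The size of $\mathcal D_0$ depends only on $H$ and $h$.

All trees together contain $O(Jd^2)$ different squares. Every position which occurs satisfies $|u|\le7Hd+4H2^J\le23Hd$, so there are $O(d^2)$ positions. Each maximum in (7) has at most $(|\mathcal D|+|\mathcal D_0|)(8H2^M+1)^2$ terms, and each sum in (6) has $h^2$ terms. Multiplying these bounds gives (2). $\square$

We will use the following consequence of Assumption 1. If $x$ is the pixel image of $g$, then

$$|x(v)-g(y/d)|\le r:=\frac{5HhC_L}d\qquad\text{whenever }v\in\mathbb Z^2,\ |v-y|\le4Hh.\tag{20}$$

**Proof of Corollary 1.** Put $\kappa=1/H-1/H'$ and $\mu=8/\kappa$. Choose a power of two $h\ge2\cdot10^4\mu/\delta$, and choose $c$ so large that $4r\le\delta/2$. Replace (6) by $-d^{-2}\sum_v(x(v)-x'(u+v-v_Q))^2$, where $v$ runs over the pixels of $\{1,\dots,d\}^2$ in $Q$. Then (7), followed by maximization over roots and poses, computes $-\hat{\mathcal E}$, where

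$$\hat{\mathcal E}=d^{-2}\min\Big\{\sum_v\big(x(v)-x'(p(v))\big)^2+\mu\cdot\operatorname{cost}\Big\}$$

and the minimum is over all configurations.

Suppose that $p$ follows $B$ on $E$. By (20), the summand for $v$ differs by at most $4r$ from $(g(y/d)-g'(B(y)/d))^2$ for every $y\in R_v\cap E$. So Theorem 2 b) gives the lower bound and Theorem 2 a) gives the upper bound. In the latter, a deformation which moves the unit square entirely off itself can be replaced by the translation by $(1,0)$, which has the same integral. Theorem 2 c) bounds the number of operations. $\square$

### 4.5. Proof of Theorem 1

By (11) we have $d\ge h\ge q$, and $r\le\varepsilon$ in (20). Part b) follows from Theorem 2 c), because the numbers of windows and of values $\alpha$ are bounded independently of $d$. A gradient is obtained by tracing back the maximizers.

Expanding (6)–(8) shows that $S_V$ has the form (13). An element $\pi\ne\pi_0$ consists of a value $\alpha$ and a configuration, and

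$$\Phi_{V,\pi}(x)=|V|^{-1/2}\big(\psi(\alpha\,x(p(v)))\big)_{v\in V},\qquad\operatorname{pen}(\pi)=\zeta+\mu\cdot\operatorname{cost}/d^2.$$

For $\pi_0$ the same formula for $\Phi$ holds with $\alpha=1$ and $p(v)=v$. These are unit vectors with nonnegative entries.

Let $\mathcal X_+$ consist of the pixel images of all $g$ which satisfy Assumption 1 and the condition in Assumption 2. Define $\mathcal X_-$ likewise with Assumption 3. Since $120/\gamma=3240K^6/\Delta^2$, parts a) and c) follow from Theorem 3 once we verify (P1) and (P2).

In the *first step of the proof* we choose the window. Let $x\in\mathcal X_+$ belong to $g$, $A$ and $\eta$. Let $V$ be the set of pixels determined by the union of all cells contained in $A^{-1}(\Omega)$, and put $W=\bigcup_{v\in V}R_v/d$.

If $A(y)$ has distance more than $3K/q$ from $\Omega^c$, then the closed disc of radius $3/q$ around $y$ lies in $A^{-1}(\Omega)$. As $d\ge q$, this implies $y\in W$. Assumption 2 therefore yields

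$$W\subseteq A^{-1}(\Omega),\qquad|\Omega\setminus A(W)|\le\frac{12K^2}q\le\frac{\Delta^2}2,\qquad\frac{|V|}{d^2}=|W|\ge\frac{\Delta^2}{2K^2}.\tag{21}$$

In particular $V$ is a window. Let $\Phi^*=\Phi_{V,\pi_0}(x)$. For an image $x'$ and $\pi\in\Pi$ put

$$G=\Big(d^{-2}\sum_{v\in V}\big(\alpha\,x'(p(v))-x(v)\big)^2\Big)^{1/2}.$$

The map $\psi$ is $(1/K)$-Lipschitz, and $\cos t\le1-t^2/3$ for $|t|\le1$. Together with (21) this gives

$$\|\Phi_{V,\pi}(x')-\Phi^*\|\le\frac{\sqrt2}\Delta\,G,\qquad\langle\Phi_{V,\pi}(x'),\Phi^*\rangle\le1-\frac{G^2}{3K^2}.\tag{22}$$

In the *second step of the proof* we verify (P1). Let $x'\in\mathcal X_+$ belong to $g'$, $A'$ and $\eta'$. Then $B=(A')^{-1}\circ A$ is an $H$-deformation which maps $W$ into $[0,1]^2$. Apply Theorem 2 a) to $y\mapsto d\cdot B(y/d)$, and choose $\alpha$ within $\varepsilon$ of $\eta/\eta'\le K$. The resulting $\pi$ has

$$\operatorname{pen}(\pi)\le\zeta+10^4\mu/h\le2\zeta.$$

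By (20), for $y\in R_v/d$ the difference $\alpha x'(p(v))-x(v)$ is within $3K\varepsilon$ of $(\eta/\eta')g'(B(y))-g(y)$. On $W$ we have

$$\frac\eta{\eta'}\,g'\circ B-g=\frac\eta{\eta'}\,(g'-\eta'f\circ A')\circ B-(g-\eta f\circ A).$$

An $H$-deformation changes areas by a factor of at most $H^2$. By Assumption 2, the right-hand side thus has $L^2(W)$-norm at most $KH\varepsilon+\varepsilon$. Hence $G\le5K^3\varepsilon$, and (22) gives $\|\Phi_{V,\pi}(x')-\Phi^*\|\le8K^3\varepsilon/\Delta=\zeta$.

In the *third step of the proof* we verify (P2). Let $x'\in\mathcal X_-$ belong to $g'$, and let $\operatorname{pen}(\pi)\le1$. If $\pi\ne\pi_0$, then $\operatorname{cost}\le d^2/\mu$. Theorem 2 b), rescaled to the unit square, gives a set $E$ with

$$|[0,1]^2\setminus E|\le\frac8{\mu\kappa}=\frac{\Delta^2}{4K^2}$$

and a map $B$ on $E$ which is bi-Lipschitz with constant $(H^{-1}-\kappa)^{-1}=K'/K$. For $\pi=\pi_0$ we take $E=[0,1]^2$ and let $B$ be the identity. In both cases, (20) shows that $\alpha x'(p(v))-x(v)$ is within $2K\varepsilon$ of $\alpha g'(B(y))-g(y)$ for $y\in E\cap(R_v/d)$.

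The map $B\circ A^{-1}$ is $K'$-bi-Lipschitz on $E'=A(W\cap E)$. By (21), $|\Omega\setminus E'|\le3\Delta^2/4$. Since $\alpha/\eta\le K^2$, Assumption 3 implies

$$\int_{E'}\Big(\frac\alpha\eta\,g'\circ B\circ A^{-1}-f\Big)^2\ge\frac{\Delta^2}4.$$

A change of variables and $\eta\ge1/K$ give

$$\|\alpha\,g'\circ B-\eta f\circ A\|_{L^2(W\cap E)}\ge\frac\Delta{2K^2}.$$

Using Assumption 2 for $g$, we conclude that

$$G\ge\frac\Delta{2K^2}-\varepsilon-2K\varepsilon\ge\frac\Delta{3K^2}.$$

By (22), $\langle\Phi_{V,\pi}(x'),\Phi^*\rangle\le1-\Delta^2/(27K^6)=1-\gamma$. $\square$

## A. Proof of Theorem 3

Write $\beta=\beta_n$ and $F_t=F_{\theta^{(t)}}$. Call step $t$ *positive* or *negative* according to the sign of $Y_t$. Call $V$ *active* in this step if $b_V\ge S_V(w_V,X_t)$ before the step. By (10), only active indices are changed, namely by

$$w_V\leftarrow w_V+Y_ta_t\Phi_{V,\pi}(X_t),\qquad b_V\leftarrow b_V-Y_ta_t,\qquad a_t=\frac\tau{1+\exp(Y_tF_{t-1}(X_t))},$$

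where $\pi$ is a maximizer in (13). Let $P_V$ be the sum of the $a_t$ over the positive steps so far in which $V$ was active.

We show by induction that

$$F_t(x')\le-\beta\gamma/4\qquad\text{for all }x'\in\mathcal X_-\text{ and }t=0,\dots,n.\tag{23}$$

Assume (23) for all $t<t_0$. The first four steps below concern the times up to $t_0$.

In the *first step of the proof* we bound the effect of the negative steps. By (12),

$$e^{\beta\gamma/4}=e^{\beta\gamma/8}\cdot e^{\beta\gamma/8}\ge\frac{32nN}{\gamma\zeta}\cdot\frac{\beta\gamma}8=\frac{4nN\beta}\zeta.$$

The induction hypothesis therefore gives

$$\sum_{t\le t_0:\,Y_t=-1}a_t\le\frac\zeta{4N\beta}\le\frac\zeta4.\tag{24}$$

Consequently

$$2-P_V\le b_V\le2-P_V+\zeta/4.\tag{25}$$

The initial value and the negative steps contribute a vector of norm less than $\zeta/2$ to $w_V$. The positive steps contribute a vector with nonnegative entries. Using $\pi_0$ in (13), we get $S_V(w_V,x)\ge-\zeta/2$ for every $x$. By (25), $V$ can thus be active only if $P_V\le2+\zeta$. Since $a_t\le\tau$, we always have

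$$P_V\le3\qquad\text{and}\qquad\|w_V\|\le4.\tag{26}$$

In the *second step of the proof* we consider the time before the first positive step. Then $\|w_V\|<\zeta/2$ and $b_V\ge2$ for all $V$. So $F_t(x)\le-\beta\gamma/4$ for every image $x$, all indices are active, and $\pi_0$ is the unique maximizer in (13). If there is no positive step up to time $t_0$, this proves (23) for $t_0$.

Otherwise, let $V$ and $\Phi^*$ belong to the image used in the first positive step. That step adds $a_t\Phi^*$ to $w_V$, with $a_t\ge\tau/2$. For the times after it we write

$$P=P_V\ge\tau/2,\qquad w=w_V=P\Phi^*+z.$$

In the *third step of the proof* we show that $\|z\|\le\tau$. By (P1) and (26),

$$S_V(w,x')\ge\langle w,\Phi^*\rangle-6\zeta\qquad(x'\in\mathcal X_+).\tag{27}$$

Consider a later positive step which adds $a\Phi$ to $w$, and put $s=\|\Phi-\Phi^*\|$. Penalties are nonnegative, so (27) gives $\langle w,\Phi^*-\Phi\rangle\le6\zeta$. Since $\Phi$ and $\Phi^*$ are unit vectors, $\langle\Phi^*,\Phi^*-\Phi\rangle=s^2/2$. Hence $Ps^2/2\le\|z\|s+6\zeta$, which implies

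$$s\le\frac{2\|z\|}P+\sqrt{\frac{12\zeta}P}.$$

The step replaces $P$ by $P+a$ and $z$ by $z+a(\Phi-\Phi^*)$. Because $1+2a/P\le(P+a)^2/P^2$, it increases $\|z\|/P^2$ by at most $a\sqrt{12\zeta}\,(2/\tau)^{5/2}$. The initial value and all negative steps together contribute at most $(\zeta/2)(2/\tau)^2$ to $\|z\|/P^2$. With (26) and $\zeta=10^{-6}\tau^7$ we obtain

$$\|z\|\le9\Big(\frac{2\zeta}{\tau^2}+3\sqrt{12\zeta}\,\Big(\frac2\tau\Big)^{5/2}\Big)\le\tau.$$

In the *fourth step of the proof* we complete the induction. Suppose that $V$ is active in a positive step other than the first. Then (25) and (27) give $2-P+\zeta/4\ge P-\tau-6\zeta$, so $P\le1+\tau$ before the step. Therefore $P\le1+2\tau$ at all times.

Let $x'\in\mathcal X_-$. We use (P2) if $\operatorname{pen}(\pi)\le1$, and $\|w\|\le P+\tau$ otherwise. This yields

$$S_V(w,x')\le\max\{P(1-\gamma)+\tau,\ P+\tau-1\}.$$

Together with (25) and $P\le1+2\tau$, we get

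$$b_V-S_V(w,x')\ge\min\{\gamma,1\}-5\tau=\gamma/2.$$

By (9), this proves (23) for $t_0$. Hence (23) and all estimates above hold up to time $n$.

In the *fifth step of the proof* we bound the misclassification probability. By (23), images with label $-1$ are almost surely classified correctly.

A positive step does not decrease $F_t(x)$ for any $x$, because all vectors $\Phi_{V,\pi}$ have nonnegative entries. A negative step decreases $F_t(x)$ by at most $2N\beta a_t$. By (24),

$$F_n(x)\ge F_t(x)-1\qquad\text{for all }x\text{ and }t\le n.$$

Consider a positive step with $F_{t-1}(X_t)\le1$. It has $a_t\ge\tau/4$, and at least one index is active in it, since $\beta\gamma/4>1$. By (26) there are at most $12N/\tau$ such steps. As $(X_t,Y_t)$ is independent of $F_{t-1}$,

$$\mathbf P\{Y=1,\ F_n(X)\le0\}\le\frac1n\sum_{t=1}^n\mathbf P\{Y_t=1,\ F_{t-1}(X_t)\le1\}\le\frac{12N}{\tau n}=\frac{120N}{\gamma n}.$$

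Finally, suppose that $F_n(x)>0$ for some $x$. By the second step, a positive step has occurred. By (9), $b_V-S_V(w,x)<\gamma/4$, so $2-2P-\tau<\gamma/4$. Together with $P\le1+2\tau$ this gives $|P-1|\le\gamma/5$. Hence

$$\|w-\Phi^*\|\le\gamma/5+\tau\le\gamma/2.\qquad\square$$
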